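# A conditional limit theorem, uniform in the level, for random walks with tame densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,\dots,Y_n$ be i.i.d. and $S_n=f(Y_1)+\dots+f(Y_n)\in\mathbb R^d$. Assume that some partial sum has a density, and that $f$ and, up to a bounded factor, the density of $Y_1$ are tame, that is, definable in $\mathbb R_{\rm an,exp}$. We prove that, given $(S_n=na)$, the law of $(Y_1,\dots,Y_k)$ is within $C(k/n)\log^2(2n/k)$, in variation norm, of a mixture of i.i.d. laws. Each of these is an exponential tilt restricted to at most $K$ ellipsoids, with one free weight per ellipsoid. The bound holds for almost every $a$, and $K$ and $C$ do not depend on $k$, $n$ or $a$. No tail, convexity or growth condition is needed. The range $k=o(n)$ is optimal, and an example shows that mixtures of ordinary tilts do not suffice.

## 1. Introduction

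Let $Y_1^n:=(Y_1,\dots,Y_n)$ be independent random vectors with common density $p$. For a function $f$ with values in $\mathbb R^d$, set $X_i:=f(Y_i)$ and $S_n:=X_1+\dots+X_n$. We ask what the sample looks like given $(S_n=na)$ when nothing is assumed about the level $a$. The conditional law of $Y_1^k$ is denoted $P^k_{n,a}$.

The classical answer involves the tilted densities $\pi_t(y)\propto e^{\langle t,f(y)\rangle}p(y)$. If $a$ is fixed and is the mean of $f$ under some $\pi_t$, the Gibbs conditional principle states, under regularity conditions, that $P^k_{n,a}$ is close to $\pi_t^{\otimes k}$. See [10, 11, 15], and [5] for very long blocks.

Broniatowski and Cao [4] extended the principle to extreme deviations, $a=a_n\to\infty$. They treat real summands with regular light tails and fixed $k$, under a growth condition on $a_n$; see also [3]. Diaconis and Freedman [15] obtain an error of order $k/n$ uniformly in $a$, provided that all the standardized tilts obey common smoothness and moment bounds. Log-concavity is the usual source of such uniformity [20]; see [6] for a recent discrete result.

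Outside these hypotheses other phenomena occur. A tilt with the required mean may not exist, and a few summands then carry the excess. This has been analysed for classes of heavy tails [1], for integer variables with bounded level [19], and for particular pairs of constraints [7]. Several phases may compete, which leads to mixtures, as in [23]. Finally, at extreme levels a tilt may split into narrow and distant wells. The value of the sum then constrains the number of summands in each well, and tilting gives the wells the wrong weights.

We show that, for any model given by a formula without oscillating terms, one finite dimensional family of laws accounts for all levels. Let $\mu$ be the law of $X_1$ and $\mu_t(dx):=e^{\langle t,x\rangle}\mu(dx)$, a measure which may be infinite. A **$K$-well tilt** is a density

$$
\pi(y)=e^{\langle t,f(y)\rangle}p(y)\sum_{h=1}^{K'}w_h\,\frac{\mathbf 1_{W_h}(f(y))}{\mu_t(W_h)},\qquad K'\le K, \tag{1.1}
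$$

where $t\in\mathbb R^d$, the $W_h$ are disjoint closed homothetic ellipsoids of positive mass, and $(w_h)$ is a probability vector. Let $\mathcal T_K$ be the set of these densities. In physical terms, there is one temperature, and one chemical potential for each well.

Under the hypotheses of Section 2, Theorem 5.1 provides constants $K,C$ such that, for all $k\le n$ and almost every $a$,

$$
\Big\|P^k_{n,a}-\int_{\mathcal T_K}\pi^{\otimes k}\,\Theta(d\pi)\Big\|\le C\,\frac kn\log^2\frac{2n}{k} \tag{1.2}
$$

for some probability measure $\Theta$. In particular, after $k$ observations with $1\ll k\ll n$, the next one follows approximately a single $K$-well tilt (Corollary 5.1). We also get a finite de Finetti theorem for every model satisfying these hypotheses, in the direction of the general theory asked for in [14].

The theorem identifies the form of the phases. It does not compute their probabilities $\Theta$, and its constants are not explicit. We do not know whether the logarithm in (1.2) is needed.

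Section 2 states the hypotheses. Section 3 gives the geometric properties of $\mu$, and Section 4 a local limit theorem. Section 5 proves (1.2) and compares it with the classical principle. Section 6 treats exceedances. Two proofs are deferred to the Appendix.

The usual method chooses $t$ from $a$ and then expands the density of the tilted sum. Here we explore half of the sample instead. In it we find groups of summands whose sums can slide along suitable segments at bounded cost. These groups act as a heat bath for the other half, and $t$ is determined only afterwards. The geometric tools come from o-minimality, notably the regularity lemma of Chernikov and Starchenko [8]. O-minimality was applied to anti-concentration of sums in [18].

## 2. Notation and hypotheses

*Definable* means definable with parameters in $\mathbb R_{\rm an,exp}$, the real field with the exponential and the restricted analytic functions. Every function built from polynomials, $\exp$, $\log$, real powers and analytic functions on compact boxes, by arithmetic operations, composition and case distinctions given by inequalities, is definable. A *definable family* consists of the sections of one definable set or function.

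We assume throughout:

**(H1)** $p=p_0e^{q}$, where $p_0$ is definable and $q$ is bounded and measurable, and $f$ is definable.

**(H2)** $S_{r_0}$ has a density for some $r_0\ge1$.

By (H2), $\mu$ charges no hyperplane. Constants $c,C>0$ may change from line to line. They depend only on $r_0$, on $\sup|q|$, and on a definable family containing $(p_0,f)$. We write $\|P-Q\|:=\sup_A|P(A)-Q(A)|$.

**Example 2.1.** Take $f(y)=y$. The two examples of [4], Weibull densities and $c\exp(-e^{y-1})$ on $\mathbb R_+$, satisfy the hypotheses. So do Pareto, Student and log-normal densities, and their finite mixtures. The full class of [4] is defined by asymptotic conditions and is not contained in ours.

**Example 2.2.** Let $p=e^{-g}$, where $g$ is any polynomial, convex or not, and $f(y)=y$. The constants then depend only on the dimension and on the degree of $g$. For real $Y_i$ one may also take $f(y)=(y,y^2,\dots,y^d)$, with $r_0=d$.

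We use freely the basic facts of o-minimality [16]. Definability is preserved by first order constructions, such as suprema, limits and derivatives. Definable functions are piecewise $C^1$, and definable choice holds. In a definable family, the numbers of connected components and of intervals of monotonicity are bounded. The components, and paths joining their points, can be taken from definable families. Definable families of sets are Vapnik–Chervonenkis (VC) classes. All choices below are made by Borel rules.

We also need three published results. "Subanalytic" means globally subanalytic.

**(F1)** [17] A definable function is given piecewise by finitely many compositions of subanalytic functions, $\exp$ and $\log$.

**(F2)** ([21]; see [9, Theorem 2.4].) Let $H_i(w,y)$, $y\in\mathbb R$, be finitely many subanalytic functions. There is a finite subanalytic partition with the following property. Each piece is either a graph over $w$, or a set on which
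$$H_i=a_i(w)\,|y-\zeta(w)|^{\alpha_i}\,U_i(w,y)\quad\text{for all } i.$$
Here $a_i$ and $\zeta$ are subanalytic, $y\ne\zeta(w)$, $\alpha_i\in\mathbb Q$, and $\log|U_i|$ is bounded.

**(F3)** [8, Section 5] Let $\mathcal R$ be a definable family of subsets of $(\mathbb R^d)^r$, and let $\varepsilon>0$. There are an integer $N_1$ and a definable family $\mathcal A$ with the following property. For every $E\in\mathcal R$ and every finitely supported probability $\nu$, the space $\mathbb R^d$ has a partition into at most $N_1$ members of $\mathcal A$, such that the products of parts meeting both $E$ and its complement have total $\nu^{\otimes r}$-mass at most $\varepsilon$.

In (F3), the parameter of $E$ is treated as an extra coordinate carrying a Dirac mass. By refining, we may take the parts connected.

## 3. Wells and sums of summands

Integrals of definable functions need not be definable, but they are so up to a bounded factor. For subanalytic integrands, exact results are given in [9].

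**Lemma 3.1.** *Let $G(\theta,x)\ge0$ be definable. There are a constant $C$ and a definable function $F$ with values in $[0,\infty]$ such that $F(\theta)/C\le\int G(\theta,x)\,dx\le CF(\theta)$ for all $\theta$.*

The proof is in the Appendix. We deduce that a tilt has boundedly many wells.

**Lemma 3.2.** *There are $K\ge1$ and $c_1\in(0,1]$ such that the following holds for every $t$, every Euclidean norm and every $R\ge3$. Let $W_1,\dots,W_{K'}$ be closed balls whose closed $R$-neighbourhoods $W_h^+$ are disjoint. If each $W_h$ contains a point $z_h$ with*
$$\mu_t(W_h^+\setminus W_h)<c_1R\,\mu_t(B(z_h,1)), \tag{3.1}$$
*then $K'\le K$.*

*Proof.* By Lemma 3.1, $\mu_t(B(z,1))$ is within a factor $A_1\ge1$ of a function $F(z)$ which is jointly definable in $z$, $t$ and the norm. The mass of a closed ball is upper semicontinuous in its centre. Passing to the upper envelope, we may assume the same of $F$. Put $c_1=1/(6A_1^2)$.

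Let $E_h$ be the component of $\{F\ge F(z_h)\}$ containing $z_h$. If $E_h\not\subset W_h^+$, it contains points at distance $3i-1$ from $W_h$ for $1\le i\le\lfloor R/3\rfloor$. The unit balls around them are disjoint and lie in $W_h^+\setminus W_h$. Each has mass at least $A_1^{-2}\mu_t(B(z_h,1))$, which contradicts (3.1). Hence the $E_h$ are compact and disjoint.

The maximum $v_h$ of $F$ on $E_h$ is a local maximum value of $F$, and $E_h$ contains a component of $\{F\ge v_h\}$. The local maximum values of any function on $\mathbb R^d$ form a countable set. Here that set is definable, so it is finite, of bounded cardinality. Each superlevel set has boundedly many components, and this bounds $K'$. ∎

For $D\subset\mathbb R^d$ and $u\in\mathbb R^d$ define the *crossing set*
$$\mathrm{Cr}(D,u):=\{\sigma:\ \sigma+[-2u,2u]\text{ meets both }D\text{ and its complement}\}.$$
Fix a multiple $r$ of $d$ with $r\ge\max(r_0,60d^3)$.

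**Lemma 3.3.** *For every definable family $\mathcal D$ of subsets of $\mathbb R^d$ there is $c_0\in(0,1)$ with the following property. For every finitely supported probability $\nu$ there are $z,u_1,\dots,u_d$ such that*
$$\nu\Big(z+\sum_{l}[-u_l,u_l]\Big)\ge c_0,\qquad \nu^{*r}\big(\mathrm{Cr}(D,u_l)\big)\le\frac1{10}\quad(D\in\mathcal D,\ l\le d).$$

This is also proved in the Appendix. It is essential that $r$ does not depend on $\mathcal D$, because our family $\mathcal D$, which we now define, depends on $r$.

Let $O$ be the complement of a union of at most $K$ ellipsoids. By (H2), $(\mu|_O)^{*r}$ has a density. Apply Lemma 3.1 to the masses of small balls under this measure, divide by their volume and take upper limits. By Lebesgue's differentiation theorem we obtain a version $\rho_O$ of the density and a finite function $\tilde\rho_O$, jointly definable in $(O,\sigma)$, with
$$\tilde\rho_O(\sigma)/A_0\le\rho_O(\sigma)\le A_0\tilde\rho_O(\sigma)\quad\text{for all }\sigma. \tag{3.2}$$
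(Both are set to zero where the upper limits are infinite.)

On the open set where $\tilde\rho_O$ is positive and $C^1$, put $\Psi_{O,u}:=\langle u,\nabla\log\tilde\rho_O\rangle$. This open set carries $(\mu|_O)^{*r}$. Let $\mathcal D$ consist of the sets $\{\Psi_{O,u}\in I\}$, where $I$ is a closed interval or half-line. From now on $c_0$ is the corresponding constant in Lemma 3.3.

## 4. Local expansion in the presence of a heat bath

In this section constants depend only on $d$ and on a number $A\ge2$. Consider independent random variables of two kinds:

- real variables $\xi_{l,i}$, for $l\le d$ and $i\le M_l$, whose densities are supported on $[-1,1]$ and lie between $1/A$ and $A$ there;
- finitely many vectors $V_i\in\mathbb R^d$, whose $l$-th coordinates range over intervals of length at most $AM_l^{1/6}$.

Put $B_l=\sum_i\xi_{l,i}$, $B=(B_1,\dots,B_d)$, $V=\sum V_i$, $T=B+V$ and $M=\min M_l$. The $V_i$ need not be smooth, and their number is arbitrary. Let $s$ be a point where the continuous density of $T$ is positive.

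**Theorem 4.1.** *Suppose that $M$ exceeds a suitable constant and that*
$$P\big(|B_l|\le0.8M_l\text{ for all }l\ \big|\ T=s\big)>1/2. \tag{4.1}$$
*Then there are $t,t'\in\mathbb R^d$ and $y_i\ge0$, with $\sum y_i\le d$, such that the following hold given $(T=s)$.*

*(a) If the $V_i$, $i\in I'$, are identically distributed, and $I\subset I'$ satisfies $|I|\le\frac23|I'|$, then the law of $(V_i)_{i\in I}$ is at most $C$ times the product of their laws tilted by $t$.*

*(b) For every $I$, the law of $(V_i)_{i\in I}$ is within $C\big(\sum_{i\in I}y_i+e^{-cM^{2/3}}\big)$ of the product of their laws tilted by $t'$.*

*The vectors $t,t'$ do not depend on the order of the $V_i$, and identically distributed $V_i$ have equal $y_i$.*

*Proof.* **Step 1: a local limit estimate.** In this step and in Step 3, divide the $l$-th coordinate by $\sqrt{M_l}$. Every summand then has a range of diameter at most $CM^{-1/3}$. The covariance $\Gamma$ of $T$ is comparable to $\mathrm{Id}+\Gamma_V$, where $\Gamma_V$ is the covariance of $V$. Choose $\Omega=\{|\omega|\le cM^{1/3}\}$ so that, for $\omega\in\Omega$, the form $\langle\omega,\cdot\rangle$ varies by at most 1 on each range.

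Denote characteristic functions by $\varphi$. We have
$$|\varphi_V|\le\chi:=\exp\Big(-\tfrac12\sum_i(1-|\varphi_{V_i}|^2)\Big).$$
Since $1-\cos x\ge x^2/3$ on $[-1,1]$,
$$\chi(\omega)\le e^{-\langle\Gamma_V\omega,\omega\rangle/3},\qquad|\varphi_T(\omega)|\le e^{-\langle\Gamma\omega,\omega\rangle/3}\qquad(\omega\in\Omega). \tag{4.2}$$

The function $\chi$ is a nonnegative characteristic function, and $\beta(\omega)=\prod_l(1-|\omega_l|)_+$ has a nonnegative Fourier transform. Thus, for every $\omega_0$,
$$\int\chi(\omega)\beta(\omega-\omega_0)\,d\omega\le\int\chi\beta\le C(\det\Gamma)^{-1/2}.$$
So the integral of $|\varphi_V|$ over any unit cube is at most $C(\det\Gamma)^{-1/2}$.

The lower bound on the densities gives $|\varphi_{B_l}(w)|\le e^{-c\min(w^2,M_l)}|\phi(w)|$, where $\phi$ is the product of two of the factors. By Plancherel's identity, $\int(|\phi|+|\phi'|)\le C\sqrt{M_l}$. Hence the suprema of $|\varphi_{B_l}|$ over the integer intervals at distance at least $x$ from 0 have sum at most $Ce^{-cx^2}+Ce^{-cM_l}$. Summing over the cubes that meet $\Omega^c$ yields
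$$\int_{\Omega^c}|\varphi_T|\le C\varepsilon\,(\det\Gamma)^{-1/2},\qquad\varepsilon:=e^{-cM^{2/3}}. \tag{4.3}$$

Call a partial sum $T'$ *large* if it keeps at least a third of the terms of each $B_l$ and has covariance at least $c\Gamma$. The same estimates apply to $T'$. By Fourier inversion, the density of $\Gamma^{-1/2}(T'-ET')$ is within $C\varepsilon$ of its *smooth part*, the contribution of $\Omega$. By (4.2), the smooth part has $C^2$ norm at most $C$.

Write $\psi$ and $\psi^0$ for this density and its smooth part when $T'=T$. The standardized summands are $O(M^{-1/3})$. The central limit theorem and the domination (4.2) therefore give $\psi(0)\to(2\pi)^{-d/2}$ uniformly as $M\to\infty$. In particular $\psi(0)\ge c$.

These conclusions persist after any tilt of the $V_i$ and any bounded tilt of the $\xi_{l,i}$.

**Step 2: a bounded tilt gives $T$ the mean $s$.** Choose $\tau=\tau(A)$ so that each $\xi_{l,i}$ has mean at least $0.9$ when tilted by $\tau$, and at most $-0.9$ when tilted by $-\tau$. Let $\Lambda_l$ be the cumulant function of $B_l$ on $[-\tau,\tau]$, continued affinely as a $C^1$ function.

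By (4.1), $s-V$ belongs to $\prod_l[-0.8M_l,0.8M_l]$ with positive probability. Hence
$$t\mapsto\log Ee^{\langle t,V-s\rangle}+\sum_l\Lambda_l(t_l)$$
tends to infinity with $|t|$. Let $t$ be a minimizer, and let $\bar t$ be its projection on $[-\tau,\tau]^d$. Define $\bar P$ by tilting $V_i$ by $t$ and $\xi_{l,i}$ by $\bar t_l$. Then $\bar ET=s$.

Let $H$ be the event that $|B_l-\bar EB_l|<0.1M_l$ for all $l$. Split each $B_l$ into two halves. Removing one half leaves a large sum. By Step 1, the law of that half under $\bar P(\cdot\mid T=s)$ is at most $C$ times its law under $\bar P$. Chebyshev's inequality gives $\bar P(H\mid T=s)\ge1-C/M\ge1/2$.

Suppose that $t\ne\bar t$. Then $H$ is disjoint from the event in (4.1). The density of $P(\cdot\mid T=s)$ with respect to $\bar P(\cdot\mid T=s)$ is proportional to $e^{\langle t-\bar t,B\rangle}$. This is larger everywhere on $H$ than anywhere on the event in (4.1). So $H$ is at least as likely as that event under $P(\cdot\mid T=s)$, contradicting (4.1). Therefore $t=\bar t$.

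**Step 3: conclusion.** Tilt all the variables by $t$, which leaves the conditional law unchanged. Put
$$y_i=E|\Gamma^{-1/2}(V_i-EV_i)|^2,\qquad U=\Gamma^{-1/2}\sum_{i\in I}(V_i-EV_i).$$
Then $\sum y_i\le d$. The conditional law of $(V_i)_{i\in I}$ has density $\psi_I(-U)/\psi(0)$ with respect to the product law, where $\psi_I$ is the standardized density of the remaining sum. In case (a) that sum is large, which proves (a).

For (b) we may assume that $y:=E|U|^2=\sum_Iy_i\le1/2$. The remaining sum is again large, and its smooth part satisfies $\psi^0(x)=E\psi_I^0(x-U)$. Hence
$$|\psi^0(0)-\psi_I^0(0)|\le Cy,\qquad|\nabla\psi^0(0)-\nabla\psi^0_I(0)|\le C\sqrt y.$$
The vector $\theta=-\nabla\psi^0(0)/\psi(0)$ is bounded and does not depend on $I$. Taylor's formula gives
$$E\big|\psi_I(-U)/\psi(0)-1-\langle\theta,U\rangle\big|\le C(y+\varepsilon).$$
The terms of $U$ are independent, centred and bounded, so $Ee^{\langle\theta,U\rangle}=1+O(y)$. As $e^x-1-x\ge0$, it follows that
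$$E\big|e^{\langle\theta,U\rangle}/Ee^{\langle\theta,U\rangle}-1-\langle\theta,U\rangle\big|\le Cy.$$
The further tilt by $\Gamma^{-1/2}\theta$ defines $t'$ and proves (b). ∎

## 5. Gibbs conditional principles at arbitrary levels

**Theorem 5.1.** *Assume (H1) and (H2). There are constants $K,C$ with the following property. For all $1\le k\le n$ and almost every $a$ with respect to the law of $S_n/n$, inequality (1.2) holds for some probability measure $\Theta=\Theta_{n,k,a}$ on $\mathcal T_K$, depending measurably on $a$.*

The constant $K$ is that of Lemma 3.2. The proof occupies Sections 5.1 to 5.4. We write $P^*:=P(\cdot\mid S_n)$, and estimates on $P^*$ hold almost surely.

### 5.1 Construction of the wells

Put
$$\vartheta=1-c_0/2,\qquad\kappa=\vartheta^{-1/16},\qquad R=200/(c_0c_1),\qquad N=\lceil n/2\rceil.$$
We call $X_1,\dots,X_N$ the *targets*, and write $\#(E)$ for the number of targets in a set $E$.

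Let $L_*\le L\le N/2$, where $L_*$ is a large constant, chosen last. Put $L_j=N\vartheta^j$, and let $J$ be the last index with $L_J\ge L$. For $0\le j\le J$ define
$$m_j=8\lceil L_j^{3/4}\rceil,\qquad m_j'=(1+dr)m_j,\qquad b_j=\lceil4m_j'N/L_j\rceil.$$
Since $\sum b_j\le CNL^{-1/4}$, we can reserve disjoint *batches* of sizes $b_j$ among the variables which are not targets.

Start with no wells, $O_0=\mathbb R^d$ and $\Sigma_{-1}=0$. Round $j$ has three parts.

1. **Sampling.** If fewer than $m'_j$ variables of batch $j$ lie in $O_j$, the round is *idle*. Otherwise it is *active*. The first $m_j$ of them are then called *scouts*. Lemma 3.3, applied to their empirical law, gives a cell
$$\mathcal C_j=z_j+\sum_l[-u_{j,l},u_{j,l}].$$
The next $drm_j$ of them are arranged in $d$ *families*, each made of $m_j$ groups of size $r$. For a group $g$ of family $l$, with sum $\sigma_g$, record only
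$$Z_g=\sigma_g-\xi_gu_{j,l},$$
where the $\xi_g$ are auxiliary independent variables, uniform on $[-1,1]$.

2. **Norm.** Put $\Sigma_j=\kappa^2\Sigma_{j-1}+d\sum_lu_{j,l}u_{j,l}^{\mathsf T}$, omitting the last term in an idle round. Distances now refer to $|x|_j^2=\langle\Sigma_j^{-1}x,x\rangle$.

3. **Wells.** Replace each well of radius $\varrho$ by the concentric ball of radius $\varrho/\kappa$ in the new norm. In an active round, add the ball $B(z_j,1)$. While two balls, of radii $\varrho$ and $\varrho'$, are at distance at most $2R$, replace them by a ball of radius at most $\varrho+\varrho'+R$ containing both. The resulting balls are the new wells, and $O_{j+1}$ is the complement of their union. If there are $K+1$ wells, the construction *fails* and stops.

Round 0 is active, and its cell contains at least $d+1$ scouts in general position. So every $\Sigma_j$ is almost surely invertible.

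The new wells cover the old ones and $\mathcal C_j$, and each contains the cell of some round $i\le j$. In one round the sum of the radii is divided by $\kappa$ and then increased by at most $1+KR$. Therefore **all radii are bounded by a constant**.

Let $\mathcal E$ be the $\sigma$-field generated by the group memberships, the $Z_g$, and the values of all variables which are neither targets nor in a group. The choice of groups uses their members only through the events $(X_i\in O_j)$. Thus, under $P$ and given $\mathcal E$, the targets and the $\xi_g$ are all independent. The targets have law $\mu$, and $\xi_g$ has density proportional to
$$\rho_{O_j}(Z_g+\xi u_{j,l}),\qquad\xi\in[-1,1]. \tag{5.1}$$

Put $C_2=16(1+\log A_0)$. A *bath* in family $(j,l)$ is a set of $m_j/4$ groups such that, for one number $\alpha$, the function $\Psi_{O_j,u_{j,l}}$ is defined and lies in $[\alpha,\alpha+C_2]$ on all their segments $Z_g+[-u_{j,l},u_{j,l}]$. When a bath exists we choose one, $\mathcal E$-measurably. For its groups, the density (5.1) is within a constant factor of a multiple of $e^{\alpha\xi}$.

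### 5.2 The effect of one round

**Lemma 5.1.** *Outside an event of $P^*$-probability at most $Ce^{-cm_j}$, the following hold if round $j$ takes place.*

*(i) If it is idle, then $\#(O_j)\le L_j/2$.*

*(ii) If it is active, then $\#(\mathcal C_j\cap O_j)\ge\frac{c_0}2\max\big(\#(O_j),L_j/6\big)$.*

*(iii) If it is active, each of its families contains a bath.*

*Proof.* **Step 1: counts.** Condition on $S_n$, on the earlier rounds, and on the unordered set of values taken by the targets and batch $j$ together. These values are then in uniformly random order. Let $N'$ of them lie in $O_j$, with empirical law $\hat\nu$.

The number of these $N'$ values which fall in the batch is hypergeometric, with mean between $3m_j'N'/L_j$ and $5m'_jN'/L_j$. By Chernoff's bounds, up to probability $Ce^{-cm_j}$:

- the round is active if $N'\ge L_j/2$;
- it is idle if $N'\le L_j/6$;
- at most $c_0N'/4$ of these values fall in the batch if $N'>L_j/6$.

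This proves (i). We may now assume that the round is active and $N'>L_j/6$.

The scouts and group members form a sample without replacement from $\hat\nu$. Let $\delta=\min(c_0/8,1/(80(r+1)))$. Since $m_j'/N'\le CL^{-1/4}$, this sample can be coupled with a sample with replacement so that they differ in at most $\delta m_j$ places, up to probability $e^{-cm_j}$.

Now apply the VC inequality [12]. Up to probability $Ce^{-cm_j}$, the empirical law $\nu$ of the scouts is within $2\delta$ of $\hat\nu$ on all parallelepipeds and on all translates of crossing sets. Likewise, the empirical law of the sums in each family is within $2\delta$ of $\hat\nu^{*r}$ on all crossing sets.

In particular $\hat\nu(\mathcal C_j)\ge3c_0/4$. Hence $\#(\mathcal C_j\cap O_j)\ge c_0N'/2$, which proves (ii).

Replacing one factor at a time shows that $\nu^{*r}$ and $\hat\nu^{*r}$ differ by at most $2r\delta$ on crossing sets. By Lemma 3.3, in family $l$,
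$$\big|\{g:\sigma_g\in\mathrm{Cr}(D,u_{j,l})\}\big|\le m_j/8\quad\text{for every }D\in\mathcal D. \tag{5.2}$$

**Step 2: a common slope.** Fix a family and drop the indices $j,l$ and $O_j$. Under $P$, given the memberships and all variables outside the family, the $\sigma_g$ are independent with density proportional to $\rho$.

Let $\epsilon\in\{-1,0,1\}^m$ have zero sum. The translation $\sigma_g\mapsto\sigma_g+\epsilon_gu$ preserves Lebesgue measure and $S_n$. So $\prod_g\rho(\sigma_g+\epsilon_gu)/\rho(\sigma_g)$ has conditional expectation at most 1 given these data and $S_n$. By Markov's inequality and (3.2), up to $P^*$-probability $3^me^{-2m}$, all such $\epsilon$ satisfy
$$\sum_g\big[\log\tilde\rho(\sigma_g+\epsilon_gu)-\log\tilde\rho(\sigma_g)\big]\le2(1+\log A_0)m. \tag{5.3}$$

Let $\alpha$ be the $(m/4)$-th smallest and $\alpha'$ the $(m/4)$-th largest of the numbers $\Psi(\sigma_g)$. By (5.2), at least $m/8$ of the segments $\sigma_g+[-2u,2u]$ lie entirely in $\{\Psi\le\alpha\}$, and at least $m/8$ lie entirely in $\{\Psi\ge\alpha'\}$.

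If $\alpha<\alpha'$, move $m/8$ sums of the first kind by $-u$ and $m/8$ of the second kind by $u$. Then (5.3) gives $\alpha'-\alpha\le C_2$.

By (5.2) again, at least $3m/8$ segments lie entirely in $\{\alpha\le\Psi\le\alpha'\}$. Since $Z_g+[-u,u]\subset\sigma_g+[-2u,2u]$, this proves (iii). ∎

As long as (i) and (ii) hold, induction gives
$$\#(O_j)\le L_j. \tag{5.4}$$

### 5.3 Equilibrium in the wells

Suppose that round $j$ takes place and that all families formed up to that round contain baths. This is an $\mathcal E$-measurable event. Let $(U_h)$ be either the wells produced by round $j$, or their $R$-neighbourhoods. In both cases they are disjoint balls of bounded radius.

Among the vectors $(m_i/4)^{1/6}u_{i,l}$ with $i\le j$, select $d$ with maximal determinant in absolute value. Write them as $M_l^{1/6}e_l$, so that $e_l$ is the direction of a bath of size $M_l\ge m_j/4$.

Let $\mathcal G$ be generated by $\mathcal E$, by $S_n$, by the $\xi_g$ outside these $d$ baths, and by one datum for each target: the index $h$ if it lies in $U_h$, and its value if it lies in none of the $U_h$.

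**Lemma 5.2.** *In this situation, outside a $\mathcal G$-measurable event of $P^*$-probability at most $Ce^{-cm_j}$, conclusions (a) and (b) of Theorem 4.1 hold given $\mathcal G$ for the targets in $\bigcup U_h$, with $M\ge m_j/4$. The tilted laws have the form $\mu_t(\cdot\mid U_h)$ and $\mu_{t'}(\cdot\mid U_h)$.*

*Proof.* Let $w$ be a vector of the basis dual to $(M_l^{1/6}e_l)$. By Cramer's rule and maximality,
$$|\langle w,u_{i,l}\rangle|\le(m_i/4)^{-1/6}\le L_i^{-1/8}\le\kappa^{-2(j-i)}.$$
Therefore $\langle\Sigma_jw,w\rangle\le d^2\sum_{i\le j}\kappa^{-2(j-i)}\le C$. In the basis $(e_l)$, the $l$-th coordinate thus varies by at most $CM_l^{1/6}$ on each $U_h$.

Given $\mathcal G$, the variables not revealed are distributed as independent ones, with laws $\mu(\cdot\mid U_h)$ and (5.1), conditioned on their sum. Tilt them all by the linear form whose value at $e_l$ is $-\alpha_l$, where $\alpha_l$ is the number attached to bath $l$. The conditional law is unchanged, and the bath densities become bounded above and below. This is the setting of Section 4, with $A$ a constant.

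It remains to check (4.1). Under $P^*$ the $\xi_g$ are independent and uniform, and $E(\xi_g-\frac12)_+=\frac1{16}$. So in a family of size $m$, up to probability $2e^{-cm}$, both sums $\sum_g(\pm\xi_g-\frac12)_+$ are at most $0.075m$. Every subset of size $m/4$ then satisfies $|\sum\xi_g|\le0.8\,m/4$.

Sum these probabilities over the families of rounds $i\le j$. The event in (4.1) fails with $P^*$-probability at most $Ce^{-cm_j}$. Markov's inequality, applied to its conditional probability given $\mathcal G$, completes the proof. ∎

**Lemma 5.3.** *With $P^*$-probability at least $1-Ce^{-c\sqrt L}$, the construction does not fail, all families contain baths, and $\#(O_{J+1})\le L$.*

*Proof.* Suppose that the conclusions of Lemma 5.1 hold up to round $j$ and that this round produces $K+1$ wells $W_h$. Each contains a cell, which lies in a unit ball $B_h$ centred in $W_h$. Put $D_h=W_h^+\setminus W_h$, which is a subset of $O_j$. By (ii) and (5.4),
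$$\#(B_h)\ge c_0L_j/12,\qquad\#(D_h)\le L_j. \tag{5.5}$$

Apply Lemma 5.2 with $U_h=W_h^+$. Write $n_h=\#(W_h^+)$ and $\lambda_h=\mu_t(\cdot\mid W_h^+)$. Split the targets in $W_h^+$ into two halves. By (a), each half has law at most $C$ times a power of $\lambda_h$. Chernoff's bounds give, up to conditional probability $Ce^{-cL_j}$,
$$\#(B_h)\le2n_h\lambda_h(B_h)+c_0L_j/24,\qquad\#(D_h)\ge\tfrac12n_h\lambda_h(D_h)-L_j.$$
With (5.5) this yields, for every $h$,
$$\mu_t(D_h)\le\frac{192}{c_0}\,\mu_t(B_h)<c_1R\,\mu_t(B_h).$$
This contradicts Lemma 3.2.

The events discarded at round $j$ have probability at most $Ce^{-cm_j}$. Since $(L_j)$ is geometric, the sum over $j\le J$ is at most $Ce^{-c\sqrt L}$. Finally $\#(O_{J+1})\le L_{J+1}<L$. ∎

### 5.4 Approximation in variation norm

*Proof of Theorem 5.1.* Take $L=\max(L_*,C_3\log^2(2n/k))$, with $C_3$ so large that all the terms $e^{-c\sqrt L}$ below are at most $k/n$. If $L>N/2$ or $k>N/2$, then (1.2) is trivial for $C$ large. Otherwise perform the construction, and apply Lemma 5.2 to the wells $W_h$ of round $J$.

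The conclusions of Lemmas 5.2 and 5.3 hold on a $\mathcal G$-measurable event of $P^*$-probability at least $1-Ce^{-c\sqrt L}$. On this event define $\pi$ by (1.1), with the parameter $t'$, the occupied wells, and weights proportional to $\#(W_h)$. Elsewhere let $\pi$ be a fixed element of $\mathcal T_K$. Let $\Theta$ be the law of $\pi$ under $P^*$.

Label each target by its well, or as "outside". The good event, the density $\pi$ and the label counts are invariant under permutations of the targets. Given these data, the labels are in uniformly random order.

The first $k$ labels are thus drawn without replacement from an urn with at most $K+1$ colours. Their law is within $2(K+1)k/N$ of that of draws with replacement [13, Theorem 4]. The probability of drawing "outside" is at most $kL/N$.

Given $\mathcal G$, if the first $k$ labels are wells $h_1,\dots,h_k$, then (b) shows that the law of $X_1^k$ is within
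$$C\Big(\sum_{i\le k}y_i+e^{-c\sqrt L}\Big)$$
of $\bigotimes_i\mu_{t'}(\cdot\mid W_{h_i})$. Put $y_i=0$ for outside targets. By symmetry, the mean of $\sum_{i\le k}y_i$ is at most $dk/N$. The total error is at most
$$C\big(kL/n+e^{-c\sqrt L}\big)\le C\,\frac kn\log^2\frac{2n}k.$$

This proves the bound for $X_1^k$. Given the $X_i$, the $Y_i$ are independent with the same conditional laws under $P^*$ and under every $\pi^{\otimes k}$. So the bound holds for $Y_1^k$ as well. ∎

For very small $k$, mixtures over $\mathcal T_K$ are too flexible for (1.2) to say much. The meaningful statement about a single summand is the following one, which involves no mixture.

**Corollary 5.1.** *Assume (H1) and (H2). There is an estimator $\hat\pi=\hat\pi(Y_1^k)\in\mathcal T_K$, depending neither on $n$ nor on $a$, such that for $k<n$ and almost every $a$,*
$$E\Big[\big\|\mathcal L(Y_{k+1}\mid Y_1^k,S_n)-\hat\pi\big\|\ \Big|\ S_n=na\Big]\le\frac C{\sqrt k}+C\,\frac kn\log^2\frac{2n}k.$$

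*Proof.* The sets $\{\pi/p>\pi'/p\}$, for $\pi,\pi'\in\mathcal T_K$, form a definable family, hence a VC class. Yatracos' minimum distance estimator therefore has expected error at most $C/\sqrt k$ under every $\pi^{\otimes k}$ [12].

For a law $Q$ of $Y_1^{k+1}$, with marginal $Q_k$ on the first $k$ coordinates, the expected distance in question equals $\|Q-Q_k\otimes\hat\pi\|$. This is convex and 2-Lipschitz in $Q$. Apply Theorem 5.1 with $k+1$. ∎

### 5.5 Differences with the classical principle

Ordinary tilts and asymptotic independence can both fail for a log-concave density with very light tails, as soon as two moments are constrained.

**Proposition 5.1.** *Let $p(y)\propto e^{-y^4}$ and $f(y)=(y,y^2)$. Along odd $n$ there are levels $(0,a_n)$, with $a_n\to\infty$, at which:*

*(i) if $k\to\infty$ and $k\le n-2$, the distance from the conditional law of $Y_1^k$ to the set of all mixtures of the laws $\pi_t^{\otimes k}$, $t\in\mathbb R^2$, tends to 1;*

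*(ii) the conditional law of $(Y_1,Y_2)$ stays bounded away from all product laws.*

*The same holds in small neighbourhoods of these levels.*

*Proof.* The vector $x=Y_1^n/\sqrt{a_n}$ has density proportional to $\exp(-a_n^2\sum x_i^4)$ on the sphere $\{\sum x_i=0,\ \sum x_i^2=n\}$. Let $x^*$ have $(n+1)/2$ coordinates equal to $\alpha=\sqrt{(n-1)/(n+1)}$, and the others equal to $-1/\alpha$.

On the sphere, $\sum x_i^4=n+\sum(x_i^2-1)^2$, which is $n+O(1/n)$ at $x^*$. So all coordinates of a minimizer are $\pm1+o(1)$, and both signs occur. By Lagrange's condition they are roots of a cubic without quadratic term, whose third root is then $o(1)$. Hence they take exactly two values. If the multiplicities are $n_+$ and $n_-$, then $\sum x_i^4=n\big(n^2/(n_+n_-)-3\big)$. For large odd $n$ the minimizers are therefore $\pm x^*$, up to permutations.

Choose disjoint open intervals $I\ni\alpha$ and $I'\ni1/\alpha$ in $(0,\infty)$. Take $a_n$ so large that, with probability $1-o(1)$, one of $\pm x$ has $(n+1)/2$ coordinates in $I$ and the rest in $-I'$. The two signs are equally likely. The indicators of $I\cup-I'$ at $x_1$ and $x_2$ are then asymptotically the same fair coin, which proves (ii).

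Let $H$ be the event that $x_1,\dots,x_k$ all lie in $I\cup-I'$, with at least $k/3$ in each interval. The event $H\cup-H$ has conditional probability tending to 1.

For a rescaled ordinary tilt, let $w$ be the smaller of the masses of $I$ and $-I'$. Since $\pi_t(y)/\pi_t(-y)=e^{2t_1y}$, one of $-I$ and $I'$ has mass at least $w$. So $H$ has probability at most $\min(3w,(1-w)^k)$, which tends to 0 uniformly in $t$. The same holds for $-H$, and (i) follows.

For $k\le n-2$ the conditional law of $Y_1^k$ is continuous in the level in variation norm. This gives the last assertion. ∎

**Remark 5.1.** The range $k=o(n)$ cannot be enlarged. Take standard normal summands, $f(y)=y$ and $k/n\to\gamma>0$. Given $(S_n=na)$, the vector $(Y_i-a)$ is distributed as a normal sample minus its mean. The number of $i\le k$ with $Y_i>a$ is thus asymptotically normal, with mean $k/2$ and variance $k(1/4-\gamma/(2\pi))$. It falls within $\sqrt k$ of $k/2$ with a limiting probability strictly larger than any binomial law achieves. So no mixture of i.i.d. laws approximates $P^k_{n,a}$.

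## 6. Conditioning on exceedances

**Corollary 6.1.** *Assume (H1) and (H2). Let $Y_1^n$ have any probability density of the form $h\big(\sum f(y_i)\big)\prod p(y_i)$. Then for every $k\le n$ the law of $Y_1^k$ satisfies (1.2) for some $\Theta$, with constants independent of $h$.*

*Proof.* This law is a mixture of the laws $P^k_{n,a}$, with a mixing measure absolutely continuous with respect to the law of $S_n/n$. Integrate (1.2). ∎

This is a finite de Finetti theorem for the sufficient statistic $S_n$. Taking $h$ proportional to an indicator covers every event $(S_n\in E)$ of positive probability, however small. In particular it covers $(S_n\ge na_n)$ for real summands, with no condition on the growth of $a_n$.

## 7. Appendix

**Proof of Lemma 3.1.** Replace $G$ by $\min(G,\lambda)\mathbf 1_{|x|\le\lambda}$, treat $\lambda$ as a further parameter, and take the supremum over $\lambda$ at the end. All partial integrals are then finite. By Fubini's theorem it suffices to treat $x\in\mathbb R$, with $I(\theta):=\int G\,dx<\infty$.

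On $\{G>0\}$ let $\partial=G^{-1}\,d/dx$, the derivative with respect to mass. Define
$$h_0=x,\qquad g_i=\partial h_i,\qquad h_{i+1}=\log|g_i|,$$
with the value 0 wherever these expressions are undefined. These functions are definable. The use of iterated logarithmic derivatives is inspired by asymptotic integration in Hardy fields [22].

**Step 1: a multiplicative relation.** By (F1) there is a list $b=(b_1,\dots,b_\ell)$ of functions of $(\theta,x)$ with the following properties. First, $b_1=x$. Second, each later $b_i$ is the exponential or logarithm of a subanalytic function of $(\theta,b_1,\dots,b_{i-1})$. Third, $G$ is piecewise a subanalytic function of $(\theta,b)$.

Consider the definable functions which, outside finitely many $x$ for each $\theta$, are piecewise subanalytic functions of $(\theta,b)$. This class is closed under $d/dx$. Indeed, decompose the space into cells on which the subanalytic function is $C^1$, and use the chain rule along each cell, first inductively for the $b_i$. Hence all the $g_i$ belong to the class.

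Apply (F2) successively in the $\ell$ variables $b_\ell,\dots,b_1$. On each of finitely many pieces where $g_0\cdots g_\ell\ne0$, we get
$$\log|g_i|=c_i(\theta)+\sum_{j\le\ell}\alpha_{ij}\log|b_j-\zeta_j|+O(1),\qquad0\le i\le\ell.$$
The centres $\zeta_j$ do not depend on $i$, and terms corresponding to graphs are omitted. The $\ell+1$ vectors $(\alpha_{ij})_j\in\mathbb Q^\ell$ are linearly dependent. So each piece has a fixed vector $a\neq0$ for which
$$\Xi:=\sum_{i\le\ell}a_i\log|g_i|$$
has oscillation in $x$ at most $C$ on that piece.

**Step 2: a regular interval.** Fix $\theta$ with $I(\theta)>0$. By o-minimality there is an interval of mass at least $cI(\theta)$ on which:

- $G$ is positive, and all the functions involved are $C^1$;
- each $|g_i|$, $i\le\ell+1$, is monotone, and vanishes either nowhere or everywhere;
- if none of them vanishes, one function $\Xi$ as above is monotone with oscillation at most $C$.

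Multiplying $G$ by a constant multiplies all the $g_i$ by a common constant. So we may use mass as the variable and assume that the interval is $(0,1)$.

We claim that, for a large constant $\Lambda$, there is $i\le\ell$ such that $g_i\ne0$ and $|g_{i+1}|\le\Lambda$ on a subinterval of length $1/3$. If some $g_{i+1}$ vanishes, take the first such index.

Otherwise, if the claim is false, monotonicity gives $|g_i|>\Lambda$ on $[1/3,2/3]$ for $1\le i\le\ell+1$. Then
$$\int_{1/3}^{2/3}\Big|\frac{g_{i+1}}{g_i}\Big|=\int_{1/3}^{2/3}\Big|\partial\frac1{g_i}\Big|\le\frac1\Lambda\qquad(1\le i\le\ell).$$
So all these ratios are at most $\Lambda^{-1/2}$ on a set of length at least $1/6$. On that set, the first nonzero term of $\partial\Xi=\sum a_ig_{i+1}$ dominates, and $|\partial\Xi|\ge c\Lambda$. For $\Lambda$ large this contradicts the bound on the oscillation of the monotone function $\Xi$. The claim follows.

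**Step 3: definition of $F$.** Put
$$F(\theta)=\sup\frac{|h_i(x')-h_i(x)|}{\sup_{[x,x']}|g_i|}.$$
The supremum runs over $i\le\ell$ and over intervals $[x,x']$ on which $G>0$, $h_i$ is $C^1$ and $g_i\ne0$. An empty supremum is 0. The function $F$ is definable. Since $h_i(x')-h_i(x)=\int_x^{x'}g_iG$, we have $F\le I$. On the subinterval found in Step 2, $|g_i|$ varies by a factor at most $e^\Lambda$. Hence $F\ge cI$. ∎

The next lemma is a quantitative form of the fact that sums of enough continua are thick. A qualitative result of this kind is in [2].

**Lemma 7.1.** *Let $\gamma_1,\dots,\gamma_r:[0,1]\to\mathbb R^d$ be continuous paths from a fixed definable family. Put $v_i=\gamma_i(1)-\gamma_i(0)$ and $E=\sum_i\gamma_i([0,1])$. Suppose that $v\ne0$ belongs to $\sum_{i\notin I}[-v_i,v_i]$ whenever $|I|\le d-1$. Then some line parallel to $v$ meets $E$ in a set of length at least $c|v|$.*

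*Proof.* The case $d=1$ is immediate. Let $\Delta$ be the maximum of $|\det(w_1,\dots,w_{d-1},v)|$, where the $w_j$ are chords of distinct paths. Assume first that $\Delta>0$.

Take maximizing chords. By hypothesis, another path has a chord $w_d=v_i$ with $|\det(w_1,\dots,w_d)|\ge\Delta/r$. Summing the $d$ corresponding subpaths defines a map from the $d$-torus to $\mathbb R^d/\sum\mathbb Zw_j$. It is homotopic to a linear isomorphism, hence onto. Therefore
$$\mathrm{vol}_d(E)\ge\Delta/r. \tag{7.1}$$

Let $\mathsf p$ be the orthogonal projection onto $v^\perp$. By definable choice, write each $y\in\mathsf pE$ as $\sum_i\mathsf p\gamma_i(\tau_i(y))$. Off a null set, each $\tau_i$ is $C^1$, and locally is either constant or avoids the singular points of $\gamma_i$. Differentiating and using the Cauchy–Binet formula gives
$$1\le\sum_{|I|=d-1}\big|\det(\mathsf p\gamma_i'(\tau_i))_{i\in I}\big|\;\big|\det(\nabla\tau_i)_{i\in I}\big|.$$
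Each fibre of $(\tau_i)_{i\in I}$ has boundedly many isolated points. The area formula yields
$$|v|\,\mathrm{vol}_{d-1}(\mathsf pE)\le C\sum_I\int_{[0,1]^I}\big|\det\big((\gamma_i'(\tau_i))_{i\in I},v\big)\big|\,d\tau.$$

Any seminorm $\mathcal N$ is comparable, within a dimensional factor, to a sum of $d$ moduli of linear forms. Each linear form has boundedly many intervals of monotonicity along $\gamma_i$. Hence $\int\mathcal N(\gamma_i')\le C\max\mathcal N(w)$, the maximum being over chords of $\gamma_i$. Applying this in one variable at a time bounds each integral above by $C\Delta$. With (7.1) and Fubini's theorem, this proves the lemma when $\Delta>0$.

If $\Delta=0$, add $d$ coordinate segments of length $\delta$ to the paths. The first case gives a section of $E+[0,\delta]^d$ of length at least $c|v|$. Let $\delta\to0$ along a subsequence for which the lines converge. Since $E$ is compact, the reverse Fatou lemma gives the same bound for $E$ on the limiting line. ∎

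**Proof of Lemma 3.3.** Apply (F3), with $\varepsilon=1/30$ and connected parts, to the relations $x_1+\dots+x_r\in\mathrm{Cr}(D,u)$. This gives $N_1$ and $\mathcal A$. Put $\eta=1/(60rN_1)$.

As $\mathcal A$ is a VC class, it has an $\eta$-net in $L^1(\nu)$ of bounded size [12]. The net generates a partition with at most $N_2$ atoms, where $N_2$ does not depend on $\nu$. Draw $x$ from $\nu$, and then $x'$ from $\nu$ conditioned on the atom of $x$. Both have law $\nu$, and
$$P(x\in A,\ x'\notin A)\le2\eta\qquad(A\in\mathcal A). \tag{7.2}$$

Take independent copies $(x_i,x_i')$, $0\le i\le r$, and put $v_i=x_i'-x_i$. Divide $\{1,\dots,r\}$ into $d$ equal blocks. Say that $v$ is *spanned* if $v\in\sum_{i\in I}[-v_i,v_i]$ for each block $I$. A nonzero spanned vector satisfies the hypothesis of Lemma 7.1.

In a finite family of vectors, a basis of its span with maximal volume expresses all the others with coefficients in $[-1,1]$. By exchangeability, $v_0$ fails to be spanned with probability at most $d\cdot d/(r/d+1)\le1/60$.

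Let $\mathcal V$ be the set of possible values $v$ of $v_0$ with $P(v\text{ is not spanned})\le1/30$. Markov's inequality gives $P(v_0\in\mathcal V)\ge1/2$.

The trace of $D\in\mathcal D$ on any line has boundedly many boundary points. So $\mathrm{Cr}(D,u)$ meets each line parallel to $u$ in length at most $C|u|$. Choose $\lambda$, the inverse of an integer, such that $C\lambda$ is smaller than the constant of Lemma 7.1 for paths joining points within members of $\mathcal A$.

Fix $D\in\mathcal D$ and a nonzero $v\in\mathcal V$. Take the partition given by (F3) for $\mathrm{Cr}(D,\lambda v)$, and let $A_i$ be the part containing $x_i$. Each of the following statements fails with probability at most $1/30$:

- $A_1+\dots+A_r$ is contained in $\mathrm{Cr}(D,\lambda v)$ or disjoint from it;
- $x_i'\in A_i$ for all $1\le i\le r$, by (7.2);
- $v$ is spanned.

When all three hold, join $x_i$ to $x_i'$ inside $A_i$. Lemma 7.1 shows that $\sum A_i$ cannot be contained in $\mathrm{Cr}(D,\lambda v)$, so it is disjoint from it. Therefore
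$$\nu^{*r}(\mathrm{Cr}(D,\lambda v))\le1/10.$$
This is trivially true for $v=0$ as well.

The atoms of mass less than $1/(4N_2)$ have total mass at most $1/4$. Since $P(v_0\in\mathcal V)\ge1/2$, some point $x$ satisfies $\nu(x+\mathcal V)\ge1/(16N_2)$.

Choose in $\mathcal V$ a basis of its span with maximal volume, and complete it by zeros to $v^1,\dots,v^d$. Then $\mathcal V\subset\sum_l[-v^l,v^l]$. Put $u_l=\lambda v^l$. The set $x+\mathcal V$ is covered by $\lambda^{-d}$ translates of $\sum_l[-u_l,u_l]$. One of them has mass at least $c_0:=\lambda^d/(16N_2)$. ∎
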